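# Reading More Than Half a Nat per Dimension in One Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The encoder of a sparse autoencoder reads each feature with one affine function and a threshold. Earlier work proved that such a "one-step estimate" recovers $k$ of $N$ features from about $8k\ln N$ dimensions. When $k=N^{o(1)}$, tuning the threshold lowers this to $2k\ln N$, or half a nat per dimension. This is also what basis pursuit needs with a Gaussian dictionary. We show that half a nat is not the limit. If the codewords are ternary and are arranged in a tree, one threshold layer recovers the set exactly from $1.99\,k\ln N$ dimensions. We also prove that no dictionary and no threshold or top-$k$ encoder with failure probability $o(1/\ln N)$ can read more than one nat per dimension in this regime.

## 1. Introduction

A common model in interpretability treats an activation vector as a **superposition code** $x=Fy$ for a sparse vector $y$ of features (Elhage et al., 2022). Sparse autoencoders estimate $y$ with a single learned layer. How much information can one layer read?

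The paper *On Bitrates of Very Sparse Superposition Codes* (Anonymous, n.d.) studies this question for $k$-element subsets of $[N]$. Its main guarantee, Proposition 3 there, uses Rademacher codewords and the threshold $1/2$. It gives exact recovery with probability $1-p$ when
$$d\ge 8k\ln(N/p).$$
Related guarantees appear in (Fletcher et al., 2009), (Ivanitskiy et al., 2026) and (Vompa, 2026). Recovering every subset requires a dimension nearly quadratic in $k$ (Garg et al., 2026).

Optimizing the threshold in the proof of (Anonymous, n.d.) improves the condition to
$$d\ge 2k\left(\sqrt{\ln(2N/p)}+\sqrt{\ln(2k/p)}\right)^2. \tag{1}$$
When $k/p=N^{o(1)}$, the right side is $(2+o(1))k\ln N$. For matched filters on a Gaussian dictionary, the constant 2 cannot be lowered, because the largest inactive score is about $\sqrt{2k\ln N/d}$. (See (Li et al., 2026) for sharp thresholds in the Gaussian model.) The same constant governs the Lasso (Wainwright, 2009) and basis pursuit (Donoho & Tanner, 2009) on Gaussian dictionaries. For $k\gg\ln N$, we know of no earlier one-step guarantee below it.

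## 2. Contributions

We allow both the dictionary and the encoder to be designed, since an autoencoder learns both.

1. We replace the condition $d\ge 8k\ln(N/p)$ by
$$d\ge\max\{1.99\,k\ln N,\; Ck\ln(k/p)\}$$
for an absolute constant $C$ and all large $k$. This beats (1) whenever $k/p$ is at most a small fixed power of $N$. (See Section 3.3.)

2. We prove that $d\ge k\ln(N/k)-o(k\ln N)$ is necessary for failure probability $o(1/\ln N)$. The bound covers all dictionaries and all threshold and top-$k$ encoders, with no assumption on norms, margins or precision. (See Section 3.4.)

The gain over (1) is half a percent, and $C$ is large, so the first result is not a practical coding scheme. It shows that the Gaussian constant is not the capacity of a threshold layer. We do not determine that capacity.

Two older ideas underlie the proofs. Layered codebooks (Cover, 1972) and related multiuser constructions can outperform independent codewords when the decoding metric is restricted (Lapidoth, 1996; Somekh-Baruch, 2015; Scarlett et al., 2016). Here the noise is generated by the codebook itself, so the two must be designed together. Our lower bound combines successive decoding under geometric weights (Joseph & Barron, 2014) with a volume comparison in the spirit of (Danzer & Grünbaum, 1962).

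## 3. Encoding Sets with Trees of Codewords

A dictionary $F\in\mathbb R^{d\times N}$ has columns $f_i$, and it encodes a $k$-element set $y$ as $Fy=\sum_{i\in y}f_i$. We write $Y$ for a uniformly random $k$-element set. For $k=N^{o(1)}$, its entropy is $(1+o(1))k\ln N$ nats.

**Question 1.** *How many nats per dimension can a one-step estimate read, if the dictionary and the encoder are chosen freely?*

- Section 3.1 defines the decoders.
- Section 3.2 builds a family of dictionaries and gives their rates.
- Section 3.3 finds a member of this family with rate above $1/2$.
- Section 3.4 bounds the rate of every dictionary.

### 3.1. One-Step Estimates

**Definition 1.** *An **encoder** is a family of affine scores $\sigma_i(x)=\langle g_i,x\rangle+b_i$ for $i\in[N]$. It **separates** $y$ if*
$$\min_{i\in y}\sigma_i(Fy)>\max_{j\notin y}\sigma_j(Fy).$$

Threshold decoding returns the features whose scores reach a fixed level, so it can only succeed on separated sets. Top-$k$ decoding returns the $k$ highest scores, and it succeeds exactly on separated sets. (A fixed order for breaking ties can be absorbed into the biases.) We do not require $g_i=f_i$.

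### 3.2. Dictionaries Built in Stages

Our codewords have entries in $\{-1,0,1\}$. Fix $\lambda>\mu>0$. An entry will equal $1$ with probability $\lambda/k$ and $-1$ with probability $\mu/k$. For large $k$, the crosstalk in one coordinate is then close to a difference $Z$ of independent Poisson variables with means $\lambda$ and $\mu$. Put
$$\Gamma(s)=\ln \mathrm E\,e^{-s(Z-\mathrm EZ)}=\lambda(e^{-s}-1+s)+\mu(e^s-1-s).$$

The entries of a codeword are decided in stages, and each stage carries part of the feature's identity.

**Definition 2.** *A **schedule** consists of steps $\ell=1,\dots,L$. Each step has a mass $m_\ell>0$, a value $c_\ell\in\{0,-1\}$ and a slope $s_\ell\in\mathbb R$. The steps of value $-1$ have total mass $\mu$. Put $m_{L+1}=\lambda$, $c_{L+1}=1$ and $w_\ell=\sum_{j\ge\ell}m_j$. The **rate** of the schedule is*
$$R=\sum_{\ell=1}^L m_\ell\left[-\Gamma(s_\ell)-\ln\sum_{j\ge \ell}\frac{m_j}{w_\ell}e^{-s_\ell(c_j-c_\ell)}\right]. \tag{2}$$

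A schedule defines random codewords on a forest with depths $0,\dots,L$. Each node $v$ has a set $S_v$ of *marked* coordinates and a set of *live* coordinates.

- A root marks each of the $d$ coordinates with probability $w_1/k$. Its marked coordinates are live. The others get the value $0$.
- A node at depth $\ell\ge1$ marks each live coordinate of its parent with probability $m_\ell/w_\ell$. Its marked coordinates get the value $c_\ell$ and stop being live.
- At a leaf, the coordinates that remain live get the value $1$.

All coin flips are independent, and descendants inherit the values assigned above them. Features are assigned to leaves by a uniformly random injection.

**Proposition 1.** *Fix a schedule of rate $R$, and let $0<R'<R$. There are $C_1,c,k_0>0$ with the following property. If $k_0\le k\le N$ and $d\ge k\ln N/R'$, then there are a forest and an encoder, depending on the marks, such that threshold decoding recovers each fixed $k$-element set with probability at least*
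$$1-C_1k^2e^{-cd/k}.$$

Each node has an affine test that sums the code over its marked coordinates. The score of a feature adds the tests along its path, with rapidly decreasing weights. A wrong feature is rejected at the first node where its path leaves the active paths, and its later tests weigh too little to undo this. A single threshold therefore carries out a whole tree search. See Appendix A for the proof.

The argument rejects entire subtrees at once. Unlike the proof of (1), it does not bound the expected number of wrong features. (Li et al., 2026) study this distinction for Boolean gates on Gaussian codes.

### 3.3. Passing Half a Nat

We use schedules that first decide the zeros, a little at a time, and then decide the negative entries. With no negative entries and $\lambda>1$, the calculation in Appendix B gives a limiting rate of exactly $1/2$.

A few negative entries raise the rate. Informally, a wrong branch in the last stages predicts $-1$ at coordinates where the true codeword is almost always $+1$. Crosstalk made mostly of positive terms rarely closes this gap of 2, so these decisions carry a lot of information for the crosstalk they add.

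**Proposition 2.** *For $\lambda=143/70$ and $\mu=\lambda/100$, there is a schedule of rate greater than $0.50257$.*

See Appendix B for the proof. Our main result follows.

**Theorem 1.** *There are absolute constants $C$ and $k_0$ with the following property. Let $k_0\le k\le N$ and $p\in(0,1)$, and suppose*
$$d\ge\max\{1.99\,k\ln N,\;Ck\ln(k/p)\}.$$
*Then there are a random dictionary $F\in\mathbb R^{d\times N}$ of unit codewords and random vectors $g_1,\dots,g_N$ such that each fixed $k$-element set $y$ satisfies*
$$y=\{i:\langle g_i,Fy\rangle\ge1\}$$
*with probability at least $1-p$. Top-$k$ decoding succeeds on the same event.*

*Proof.* Apply Proposition 1 to the schedule of Proposition 2, using $R'=0.50255$ and $d-2$ coordinates. Since $1.99R'>1$, the condition on the dimension holds when $k_0$ is large. The failure probability is at most $p$ when $C$ is large.

Set one of the two spare coordinates to $1$ in every codeword. It equals $k$ in every code, so it can absorb the biases and the threshold. Use the other spare coordinate, which the encoder ignores, to give all codewords the same norm. Finally, rescale $F$ and the $g_i$ by reciprocal factors. $\square$

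By averaging, some fixed dictionary and encoder recover a fraction at least $1-p$ of all $k$-element sets.

### 3.4. How Far Can One Step Go?

A lower bound that covers the codes above must allow strongly dependent errors and very small margins. The following one does.

**Theorem 2.** *Consider any sequence of dictionaries and encoders with $N,k\to\infty$. If $Y$ fails to be separated with probability $o(1/\ln N)$, then*
$$d\ge k\ln(N/k)-o(k\ln N).$$

Comparisons between affine scores survive convex combinations of inputs. An encoder that works on sums of $k$ codewords therefore also works on much longer sums with geometrically decreasing weights. Applying it repeatedly extracts a long message from one vector, and volume limits how long that message can be. See Appendix C for the proof.

**Corollary 1.** *Let $k\to\infty$, $k/p=N^{o(1)}$ and $p=o(1/\ln N)$. Let $d^*$ be the least dimension in which some dictionary and encoder recover $Y$ with probability at least $1-p$. For both threshold and top-$k$ decoding, and all large $N$,*
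$$(1-o(1))\,k\ln N\le d^*\le \lceil1.99\,k\ln N\rceil .$$

## 4. Conclusions and Future Work

In the very sparse regime, the best one-step estimate reads asymptotically between $0.5025$ and $1$ nat per dimension. With a suitable dictionary, one threshold layer thus needs fewer dimensions than basis pursuit needs with a Gaussian dictionary.

The exact constant remains open, and we have not optimized over schedules or larger alphabets. Our readout vectors also differ from our codewords. We do not know whether matched filters, with $g_i=f_i$, can pass half a nat.

## 5. Impact Statement

This is a mathematical study of a toy model of neural representations. We foresee no direct societal effects.

## References

Anonymous. On bitrates of very sparse superposition codes. Manuscript submitted to ICML, n.d.

Cover, T. M. Broadcast channels. *IEEE Trans. Inf. Theory*, 1972.

Danzer, L. and Grünbaum, B. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.*, 1962.

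Donoho, D. L. and Tanner, J. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

Elhage, N., et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.

Fletcher, A. K., Rangan, S., and Goyal, V. K. Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Trans. Inf. Theory*, 2009.

Garg, N., Kleinberg, J., and Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

Ivanitskiy, M. I., Jasper, J., King, E. J., and Mixon, D. G. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.

Joseph, A. and Barron, A. R. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*, 2014.

Lapidoth, A. Mismatched decoding and the multiple-access channel. *IEEE Trans. Inf. Theory*, 1996.

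Li, X., Lin, L., Shi, D., Jiang, J., Gao, J., and Han, A. The ball and the box: Two geometries of computation in superposition. arXiv:2610.11744, 2026.

Scarlett, J., Martinez, A., and Guillén i Fàbregas, A. Multiuser random coding techniques for mismatched decoding. *IEEE Trans. Inf. Theory*, 2016.

Somekh-Baruch, A. On achievable rates and error exponents for channels with mismatched decoding. *IEEE Trans. Inf. Theory*, 2015.

Vompa, E. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.

Wainwright, M. J. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 2009.

## A. Proof of Proposition 1

Put $n=d/k$ and $X=Fy$. All constants in this proof depend only on the schedule and $R'$. We take $k_0$ large enough that $k\ge w_1$ and $n\ge1$.

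**The tests.** Let $Z_j$ be a sum of $j$ independent codeword entries. For $\ell\ge1$, let $V_\ell$ be an independent variable that takes the value $c_j$ with weight $m_j/w_\ell$, for $j\ge\ell$. This is the law of a codeword entry, given that it is live before step $\ell$.

Since $\lambda>\mu$, we can fix a small $s_0<0$ for which
$$\bar r_0=-s_0(\lambda-\mu)-w_1\Gamma(s_0)>0.$$
Define
$$h_0=\ln\mathrm E\,e^{-s_0Z_k},\qquad r_0=w_1\left[-s_0\,\mathrm E(V_1+Z_{k-1})-h_0\right],$$
and, for $1\le\ell\le L$,
$$h_\ell=\ln\mathrm E\,e^{-s_\ell(V_\ell+Z_{k-1})},\qquad r_\ell=m_\ell\left[-s_\ell(c_\ell+\mathrm EZ_{k-1})-h_\ell\right].$$
As $k\to\infty$, the means and moment generating functions of $Z_k$ and $Z_{k-1}$ converge to those of $Z$. So the $h_\ell$ are bounded, $r_0\to\bar r_0$, and for $\ell\ge1$ the number $r_\ell$ converges to the $\ell$th term of (2).

The test of a node $v$ at depth $\ell$ is
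$$T_v=\sum_{a\in S_v}(-s_\ell X_a-h_\ell).$$

**The forest.** Choose $\delta>0$ with $5\delta\le\bar r_0$ and $R-4(L+1)\delta\ge R'$. Increase $k_0$ so that each $r_\ell$ is within $\delta$ of its limit. Put
$$M_\ell=\left\lceil e^{(r_\ell-3\delta)n}\right\rceil .$$
Take $M_0$ roots, and give each node at depth $\ell-1$ exactly $M_\ell$ children. There are at least $e^{R'n}\ge N$ leaves, and $e^{O(n)}$ nodes in all.

The features in $y$ lie under distinct roots except with probability at most $k^2/M_0\le k^2e^{-\delta n}$. Condition on any assignment with this property. Call a node *active* if it lies on the path to a feature of $y$. The random data at different coordinates are independent and identically distributed. An active node $v$ at depth $\ell$ has $\mathrm ET_v=r_\ell n$.

**A concentration bound.** Let $u$ be a root. Suppose $\xi_1,\dots,\xi_d$ are i.i.d. and satisfy
$$|\xi_a|\le C_2\,\mathbf 1\{a\in S_u\}\,(1+|X_a|). \tag{3}$$
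The event $a\in S_u$ has probability $w_1/k$. Given this event, $|X_a|$ is stochastically dominated by $1+\operatorname{Bin}(k,(\lambda+\mu)/k)$. Hence $\mathrm E\,e^{|\xi_a|}\le1+C_3/k$.

For $|t|\le1$ we have $e^{t\xi}-1-t\xi\le t^2(e^{|\xi|}-1)$. Chernoff bounds therefore give, for $0<\zeta\le2C_3$ and any $K$,
$$\mathrm P\Big(\Big|\sum_a(\xi_a-\mathrm E\xi_a)\Big|>\zeta n\Big)\le2e^{-\zeta^2n/(4C_3)},\qquad \mathrm P\Big(\sum_a\xi_a>Kn\Big)\le e^{(C_3-K)n}. \tag{4}$$
We may assume $2C_3\ge\delta$. The summands of every $T_v$ satisfy (3), with $u$ the root above $v$.

**Three events.** Each of the following fails with probability $O(ke^{-cn})$.

*(a) Every node $v$, at any depth $\ell$, has $T_v/n-r_\ell\le K$, where $K$ is a large constant.*

This follows from the second bound in (4) and a union bound over all nodes. Having fixed $K$, put
$$\epsilon=\min\{1/2,\ \delta/(4K)\},\qquad \zeta=\epsilon^L\delta/10.$$

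*(b) Every active node $v$, at any depth $\ell$, has $|T_v/n-r_\ell|\le\zeta$.*

This follows from the first bound in (4), since there are $k(L+1)$ active nodes.

*(c) Every inactive node $v$ that is a root or has an active parent has $T_v/n-r_\ell\le-\delta$, where $\ell$ is its depth.*

The marks of an inactive root are independent of $X$, so $\mathrm E\,e^{T_v}=1$ by the choice of $h_0$. By Markov's inequality, some inactive root violates (c) with probability at most
$$(M_0-1)e^{-(r_0-\delta)n}\le e^{-2\delta n}.$$

Now let $u$ be an active node at depth $\ell-1$, and put $\pi=m_\ell/w_\ell$. Condition on the marks of all active nodes. These determine $X$ and the live coordinates of $u$. For an inactive child $v$ of $u$, the conditional expectation of $e^{T_v}$ is $e^{Q_u}$, where
$$Q_u=\sum_{a\text{ live at }u}\ln\left(1-\pi+\pi e^{-s_\ell X_a-h_\ell}\right).$$
Given only that $a$ is live at $u$, the variable $X_a$ has the law of $V_\ell+Z_{k-1}$. Jensen's inequality and the choice of $h_\ell$ give $\mathrm EQ_u\le0$. Since $|\ln(1-\pi+\pi e^t)|\le|t|$, the summands of $Q_u$ satisfy (3). Thus $Q_u\le\delta n$ except with probability $2e^{-cn}$.

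When $Q_u\le\delta n$, the conditional probability that some inactive child of $u$ violates (c) is at most
$$(M_\ell-1)\,e^{\delta n}\,e^{-(r_\ell-\delta)n}\le e^{-\delta n}.$$
A union bound over the $kL$ active parents proves the claim for (c).

**The encoder.** For a feature $i$ with path $v_0,\dots,v_L$, define
$$\sigma_i=\sum_{\ell=0}^L\epsilon^\ell\,(T_{v_\ell}/n-r_\ell).$$
This is an affine function of $X$ whose coefficients do not depend on $y$.

Suppose (a), (b) and (c) hold. If $i\in y$, then $\sigma_i\ge-2\zeta$ by (b). If $i\notin y$, let $\ell$ be the depth of the first inactive node on its path. Applying (b) before this node, (c) at it and (a) after it gives
$$\sigma_i\le2\zeta-\epsilon^\ell\delta+2K\epsilon^{\ell+1}\le2\zeta-\epsilon^\ell\delta/2\le-3\zeta.$$
Thresholding at $-2\zeta$ recovers $y$. $\square$

## B. Proof of Proposition 2

Put $r=1/10$ and $\rho=r^2$, so that $\mu=\rho\lambda$, and put $\kappa=\lambda+\mu$. We parametrize slopes by $v=e^{-s}$ and define
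$$\gamma(v)=\Gamma(-\ln v),\qquad U(v)=\lambda\Big(v+\frac\rho v\Big),\qquad W(v)=\frac{v^2-\rho}{(1-v)(v+\rho)}.$$
Then $\gamma'=-\lambda(1-v)(v+\rho)/v^2$, and so $W\gamma'=-U'$.

Place all steps of value $0$ before all steps of value $-1$. At a given step, let $z$ be the remaining mass with the same value, including the step itself. The bracket in (2) equals
$$I_0=\ln\frac{z+\kappa}{z+U(v)}-\gamma(v)\qquad\text{or}\qquad I_-=\ln\frac{z+\lambda}{z+\lambda v^2}-\gamma(v),$$
according to whether the value is $0$ or $-1$.

In each part we will choose $v$ as a continuous function of $z$, so that (2) is a Riemann sum. Refining the steps and then increasing the total mass of zeros gives schedules whose rates approach $J_0+J_-$, where
$$J_0=\int_0^\infty I_0\,dz,\qquad J_-=\int_0^\mu I_-\,dz.$$

**The zeros.** Put $v_0=11/20$, for which $U(v_0)=W(v_0)=65/56$. On $[v_0,1)$ we have $W'/W\ge1/(1-v)\ge20/9$, and hence $W'>\lambda>U'$. So
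$$z=W(v)-U(v)$$
maps $[v_0,1)$ increasingly onto $[0,\infty)$. We use its inverse to choose the slopes.

Along this curve $I_0=\ln((z+\kappa)/W)-\gamma$, and the identity $W\gamma'=-U'$ gives
$$\frac{dz}{W}=d\ln W+d\gamma,\qquad dI_0=\frac{dz}{z+\kappa}-\frac{dz}{W}.$$
It follows that
$$I_0\,dz=d\big[(z+\kappa)I_0\big]+(\kappa-U)(d\ln W+d\gamma).$$
As $v\to1$, we have $I_0=O((1-v)^2)$ and $z=O(1/(1-v))$, so the upper boundary term vanishes. The two terms $\pm\kappa\gamma(v_0)$ cancel, leaving
$$J_0=-\kappa\ln\frac{\kappa}{U(v_0)}+\int_{v_0}^1(\kappa-U)\frac{W'}{W}\,dv-\int_{v_0}^1U\gamma'\,dv. \tag{5}$$
Both integrands are rational:
$$(\kappa-U)\frac{W'}{W}=\lambda\left[\frac{(1-r)^2}{v-r}+\frac{(1+r)^2}{v+r}+\frac{1-\rho}{v}-\frac{2(1+\rho)}{v+\rho}\right],$$
$$-U\gamma'=\lambda^2\left[1-\rho-v+\frac{\rho-\rho^2}{v^2}+\frac{\rho^2}{v^3}\right].$$
(With $r=0$ and $v_0=1-1/\lambda$, the logarithms in (5) cancel and $J_0=1/2$, as mentioned in Section 3.3.)

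For our parameters, $J_0=\lambda A_1+\lambda^2A_2$, where
$$A_1=0.81\ln2+1.21\ln\tfrac{22}{13}+0.99\ln\tfrac{20}{11}-2.02\ln\tfrac{101}{56}-1.01\ln\tfrac{1111}{625}>0.017530,$$
$$A_2=0.4455-0.34875+0.0081+0.00005\cdot\tfrac{279}{121}>0.104965.$$

**The negative entries.** Here we use the constant choice $v=1/5$. Direct integration gives $J_-=\lambda A_3-\lambda^2A_4$, where
$$A_3=1.01\ln1.01+0.05\ln20-0.04\ln25>0.031081,$$
$$A_4=0.01\,(0.99\ln5-0.76)<0.008334.$$

Adding the two parts,
$$J_0+J_->0.048611\cdot\tfrac{143}{70}+0.096631\cdot\left(\tfrac{143}{70}\right)^2>0.50257.\qquad\square$$

## C. Proof of Theorem 2

Let $p$ be the probability that $Y$ is not separated. We may assume $d\le k\ln N$. Choose integers $m\to\infty$ so slowly that $m=o(k)$, $m\le\ln N$ and $m^2p\ln N\to0$. Put
$$b=\lfloor k/m\rfloor,\qquad L=m^2\lceil\ln N\rceil,\qquad G=m\lceil\ln N\rceil,\qquad\theta=\frac{m-2}{m-1}.$$

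Draw the following features uniformly and without replacement.

- The *message* $\mathcal M$ consists of $L$ blocks of $b$ features.
- The *reference* $\mathcal R$ consists of $m-1$ padding blocks of $b$ features, a remainder of $k-mb$ features, $G$ groups of $k-b$ pairs of features, and one anchor feature.

The number of features drawn is $\Lambda=O(mk\ln N)$, so $\ln\Lambda\le\ln k+o(\ln N)$. We may assume $\Lambda\le N/2$, since otherwise $\ln(N/k)=o(\ln N)$ and there is nothing to prove.

Let $B_\ell$ be the sum of the codewords in message block $\ell$. For each reference pair, take half the difference of its codewords. Let $K$ be the convex hull of these vectors and their negatives.

Let $\mathcal C_\ell$ be the convex hull of the codes $Fy$ of all separated sets $y$ that contain block $\ell$ and consist of drawn features. Scores are affine. So at every point of $\mathcal C_\ell$, each feature of block $\ell$ outscores every undrawn feature, and therefore has one of the $\Lambda$ highest scores.

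**Step 1: $\mathcal C_\ell$ contains a small copy of $K$.** Fix $\ell$ and a reference group. Adding one feature from each pair to block $\ell$ gives a uniformly random $k$-element set. By Markov's inequality, with probability at least $1-4p$, fewer than a quarter of the $2^{k-b}$ choices fail to be separated.

Suppose this happens, and fix the choice in one pair. Fewer than half of the remaining choices fail. Hence there are two separated sets that agree in this pair and make opposite choices in every other pair. The midpoint of their codes is $B_\ell+c\pm\Delta$. Here $c$ is half the sum of the group's codewords, $\Delta$ is the half-difference of the fixed pair, and either sign can be obtained.

Let $\bar c$ be the average of $c$ over the groups. Taking convex combinations shows that, with probability at least $1-4Gp$,
$$B_\ell+\bar c+K/G\subseteq\mathcal C_\ell. \tag{6}$$

**Step 2: $\mathcal C_\ell$ contains a geometric sum.** For $1\le j\le L-\ell$, give message block $\ell+j$ the weight $t_j=\theta^j/(1-1/m)$. These weights lie in $[0,1]$, and their sum is at most $m(m-2)/(m-1)\le m-1$. Give the padding blocks equal weights in $[0,1]$ that bring the total to $m-1$.

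The resulting weight vector lies in the convex hull of the zero-one vectors with $m-1$ ones. By Carathéodory's theorem, it is a convex combination of at most $L+m$ of them, which we fix independently of the draw. Each one, together with block $\ell$ and the remainder, specifies a uniformly random $k$-element set. So with probability at least $1-(L+m)p$,
$$B_\ell+\sum_{j=1}^{L-\ell}t_jB_{\ell+j}+a_\ell\in\mathcal C_\ell, \tag{7}$$
where $a_\ell$ is determined by $\mathcal R$.

Combine (6) and (7) with weights $1/m$ and $1-1/m$. With probability $1-o(1)$, uniformly in $\ell$,
$$\sum_{j=0}^{L-\ell}\theta^jB_{\ell+j}+a'_\ell+\frac{K}{mG}\subseteq\mathcal C_\ell, \tag{8}$$
where $a'_\ell$ is determined by $\mathcal R$.

**Step 3: one vector reveals much of the message.** Given $\mathcal R$, draw $E$ uniformly from $K$, independently of $\mathcal M$. (Volume is measured in the span of $K$.) Define
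$$\Xi=\sum_{\ell=1}^L\theta^\ell B_\ell+\frac{\theta^L}{mG}E.$$
From $\mathcal R$, $\Xi$ and the blocks before $\ell$, we can compute
$$\theta^{-\ell}\Big(\Xi-\sum_{j<\ell}\theta^jB_j\Big)+a'_\ell.$$
This point lies in $\mathcal C_\ell$ whenever (8) holds. In that case, its $\Lambda$ highest scores include all of block $\ell$. By Fano's inequality for lists, the entropy of block $\ell$ given these data is at most
$$\ln2+b\ln\Lambda+o(b\ln N).$$
Since $H(\mathcal M\mid\mathcal R)\ge Lb\ln(N/2)$, the chain rule gives
$$I(\mathcal M;\Xi\mid\mathcal R)\ge Lb\,\big(\ln(N/k)-o(\ln N)\big). \tag{9}$$

**Step 4: volume limits this information.** Let $f_*$ be the codeword of the anchor. Call a message feature $i$ an *outlier* if $(f_i-f_*)/2\notin dK$.

For a fixed position in the message, this half-difference and the $G(k-b)$ reference half-differences are exchangeable. Choose among them a basis of their span with maximal volume. By Cramer's rule, each of the others is a combination of this basis with coefficients in $[-1,1]$. So at most $d$ of the vectors lie outside $d$ times the symmetric convex hull of the rest. A message feature is therefore an outlier with probability at most
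$$\frac{d}{G(k-b)}=O(1/m).$$
Let $\mathcal O$ record the positions and identities of the outliers. Then
$$H(\mathcal O\mid\mathcal R)\le Lb\big(\ln2+O(1/m)\ln N\big)=o(Lb\ln N).$$

Given $\mathcal R$ and $\mathcal O$, the vector $\Xi$ lies in a known translate of $(2dk+1)K$, because $b\sum_{\ell\ge1}\theta^\ell\le k$. Given $\mathcal M$ as well, it is uniform on a translate of $\theta^LK/(mG)$. Comparing differential entropies within this affine subspace gives
$$I(\mathcal M;\Xi\mid\mathcal R,\mathcal O)\le d\ln\frac{(2dk+1)mG}{\theta^L}\le d\left(\frac{L}{m-2}+O(\ln N)\right).$$
(If $K=\{0\}$, the left side is zero.) Since $L\ge m^2\ln N$ and $mb\sim k$, we obtain
$$I(\mathcal M;\Xi\mid\mathcal R)\le Lb\left((1+o(1))\frac dk+o(\ln N)\right).$$
Together with (9) and $d\le k\ln N$, this gives $d/k\ge\ln(N/k)-o(\ln N)$. $\square$
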